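# Learning Exponential Random Graph Models from Sampled Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential random graph models (ERGMs) are often fitted to a small part of a network, although they are known not to be consistent under sampling. We determine what can be learned from an arbitrary set of observed vertex pairs in a dense ERGM on $n$ vertices. Our results cover almost every parameter with nonnegative interactions and all sufficiently weak interactions of either sign. In a model with two-star and triangle terms, the triangle interaction can be estimated consistently if and only if the observed pairs form $\omega(n^2)$ triangles. The two-star interaction requires $\omega(n^2)$ two-stars. For an induced subnetwork the threshold is $n^{2/3}$ vertices, and below it the sample is close in total variation to an Erdős–Rényi graph. We compute the Fisher information of every design and attain it with closed-form estimators. Adaptive sampling does not improve the order of the cost: $\Theta((n/\delta)^{4/3})$ pair queries are necessary and sufficient to learn the triangle interaction to accuracy $\delta\ge n^{-1/9}$.

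## 1 Introduction

ERGMs [10] are a standard family of models for networks. They are exponential families whose sufficient statistics count small subgraphs, and their parameters measure effects such as the tendency to close triangles. The model describes a whole network, but the data often cover only a sample of its vertex pairs.

Shalizi and Rinaldo [21] showed that this causes a real difficulty. An ERGM with star or triangle terms is not projective: a subnetwork does not follow the same model with the same parameters. One response is to treat the unobserved pairs as missing data [11, 20]. The resulting likelihood is a ratio of two intractable sums. To our knowledge, it has remained open, for these homogeneous models, how large a sample must be before this or any other method can recover the parameters.

The theory of dense ERGMs describes the two extremes. Small samples look independent [1], and the coupling bound of Reinert and Ross [19] implies that, in the subcritical region, $o(n^{1/4})$ vertices cannot be distinguished from an Erdős–Rényi graph. When the entire network is observed, dependence can be detected [3] and the two-star model can be estimated [16]. Recent work describes the fluctuations of the entire network in detail [8, 9, 13, 15].

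We ask which sampling designs permit learning, and how accurately. Our approach is to subtract from the score a combination of Stein features attached to the *unobserved* pairs. Such features are invisible to the observer. After a suitable subtraction, what remains is an explicit polynomial in the observed pairs, up to a small error.

This gives the Fisher information of every fixed design (Theorem 1), a total variation bound (Theorem 2), and efficient estimators (Theorem 3). Together they yield a necessary and sufficient condition for consistency (Corollary 4). We then treat adaptive designs, such as link tracing, and determine the query complexity (Theorem 5 and Corollary 6).

## 2 Background

### 2.1 Problem: Inference from a Sampled Network

Fix graphs $H_1,\dots,H_k$ without isolated vertices. Here $H_1$ is a single edge and the others have at least two edges. For a graph $F$ and an array $A$ indexed by pairs in $[n]$, let $t(F,A)$ be the average of $\prod_{e\in F}A_{\phi(e)}$ over injections $\phi:V(F)\to[n]$. With $N=n(n-1)$, the dense ERGM is

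$$P_\beta(x)\propto\exp\Big\{N\sum_{j=1}^k\beta_j\,t(H_j,x)\Big\},\qquad x\in\{0,1\}^{\binom n2}.$$

One network $X\sim P_\beta$ is drawn. The learner knows $n$ and sees $X_\Omega=(X_e)_{e\in\Omega}$, whose law we denote by $P^\Omega_\beta$. Until Section 5, the *design* $\Omega=\Omega_n$ is a nonempty deterministic set of pairs.

**Notations.** Regard $\Omega$ as a graph, with edge indicators $o_e$, degrees $d_u$ and codegrees $\tau_{uv}$. Put $\theta_u=d_u/(n-1)$. Let $q$, $S$ and $T$ be its numbers of edges, two-stars and triangles, so that $3T\le S\le nq$. We write $\wedge$ for the two-star and $\triangle$ for the triangle.

### 2.2 Centered Expansion and Regular Parameters

For $p\in(0,1)$, put $y_e=x_e-p$ and $\sigma^2=p(1-p)$. Expanding the products, as in [12, 8], gives

$$\sum_j\beta_jt(H_j,x)=\text{const}+\sum_Fc_F\,t(F,y),\qquad c_F=\sum_j\beta_j\,\#(F,H_j)\,p^{e(H_j)-e(F)}.$$

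Here $F$ ranges over nonempty graphs without isolated vertices, and $\#(F,H)$ counts the edge subsets of $H$ that form a copy of $F$. Set $\Phi=\sum_{e(F)\ge2}c_F\,t(F,\cdot)$. For a kernel on $[0,1]^2$, $t$ denotes the usual homomorphism density. Let $D_p(a)$ be the KL divergence of Bernoulli$(a)$ from Bernoulli$(p)$.

**Assumption 1 (Regularity).** There are $p\in(0,1)$ and $\lambda>1$ such that $2c_{H_1}=\log\frac p{1-p}$ and, for every symmetric measurable $W:[0,1]^2\to[0,1]$,

$$2\lambda\,\Phi(W-p)\le\iint D_p(W).\tag{1}$$

The first condition says that the density of $P_\beta$ with respect to $G(n,p)$ is proportional to $e^{N\Phi(y)}$. The second says that the constant $p$ solves the variational problem of Chatterjee and Diaconis [6] with some slack. In particular, $\beta$ determines $p$.

Assumption 1 holds for almost every $\beta$ with $\beta_2,\dots,\beta_k\ge0$, however large these are. It also holds whenever $\beta_2,\dots,\beta_k$ are small (Appendix A).

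Let $\mathcal R_K$ be the set of regular parameters with $|\beta|\le K$ for which (1) holds with $\lambda=1+1/K$. For fixed $p$, the corresponding slice of $\mathcal R_K$ is convex. All bounds below are uniform over $\beta\in\mathcal R_K$ and over designs. Define the *two-star interaction* and the *triangle interaction* by

$$\alpha=2\sigma^2c_\wedge,\qquad\gamma=6\sigma^2c_\triangle .$$

**Example 1.** For $(H_1,H_2,H_3)=(\text{edge},\wedge,\triangle)$ we have $c_\wedge=\beta_2+3p\beta_3$ and $c_\triangle=\beta_3$. Hence $(p,\alpha,\gamma)$ determines $\beta$ continuously.

## 3 Stein Features of Hidden Pairs

### 3.1 Stein Features

Let $\pi_e$ be the conditional probability that $x_e=1$ given all other pairs. Let $\partial_ef$ be the change in $f$ when $x_e$ is switched from 0 to 1. A *Stein feature at $e$* is a function $(x_e-\pi_e)f$, where $f$ does not depend on $x_e$. We call it *hidden* if $e\notin\Omega$. Conditioning on the other pairs gives

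$$\mathbb E[(x_e-\pi_e)f\,G]=\mathbb E[\pi_e(1-\pi_e)f\,\partial_eG]\tag{2}$$

for every function $G$. Define the seminorm $\|G\|_\Omega=\operatorname{Var}(\mathbb E[G\mid X_\Omega])^{1/2}$.

**Proposition 1.** $\|G\|_\Omega$ is the $L^2$ distance from $G$ to the span of the constants and the hidden Stein features.

*Proof.* By (2), functions of $X_\Omega$ are orthogonal to the hidden features. Conversely, suppose that $G$ is orthogonal to them. Taking $f=\partial_eG$ shows that $\partial_eG=0$ for every $e\notin\Omega$. So the hidden features span the orthogonal complement of the functions of $X_\Omega$. ∎

Thus multiplying $P_\beta$ by one plus a small combination of hidden features changes neither its normalization nor the law of the data. Liu et al. [14] project the score onto a span of Stein features to compute the information that an estimator retains. Here the projection onto the hidden features is the part of the score that sampling loses.

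### 3.2 The Observed Score

The derivative of the observed log-likelihood with respect to $c_F$ is

$$\ell_F=\mathbb E[Nt(F,y)\mid X_\Omega]-\mathbb E[Nt(F,y)].$$

The scores for $\alpha$ and $\gamma$ are $\ell_\alpha=\ell_\wedge/(2\sigma^2)$ and $\ell_\gamma=\ell_\triangle/(6\sigma^2)$. Their variances $\mathcal I_\alpha$ and $\mathcal I_\gamma$ are the Fisher informations.

Put $z_e=o_ey_e$, with zero diagonal. For $a<1$ define

$$g_u(a)=\frac1{1-a+a\theta_u},\qquad S_a=\sum_ug_u(a)^2\binom{d_u}2,$$

$$V_\wedge(a)=\sum_ug_u(a)^2\sum_{v<w}z_{uv}z_{uw},\qquad V_\triangle=\sum_{u<v<w}z_{uv}z_{uw}z_{vw}.$$

Regularity implies $\alpha\le1/\lambda$ (Lemma 1), so $S_\alpha\asymp S$.

**Theorem 1 (Fisher information of a design).**

(a) We have

$$\Big\|\ell_\alpha-\frac{V_\wedge(\alpha)-\mathbb EV_\wedge(\alpha)}{\sigma^2n}\Big\|_2+\Big\|\ell_\gamma-\frac{V_\triangle-\mathbb EV_\triangle}{\sigma^2n}\Big\|_2\le\frac{C\sqrt q}n .$$

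If $F$ has at least four vertices, then $\|\ell_F\|_2\le C_F\sqrt q/n$.

(b) We have $\mathcal I_\alpha\le C(S+q)/n^2$ and $\mathcal I_\gamma\le C(T+q)/n^2$. Moreover,

$$\mathcal I_\alpha\sim\frac{S_\alpha}{(1-\alpha)^2n^2}\quad\text{if }S/q\to\infty,\qquad\mathcal I_\gamma\sim\frac{\sigma^2T}{n^2}\quad\text{if }T/q\to\infty .$$

The proof is in Appendix B.4. The weights $g_u$ account for the effect of the observed pairs at $u$ on the hidden pairs at $u$.

## 4 Inference under a Fixed Design

### 4.1 Indistinguishable Parameters

**Theorem 2.** If $\beta,\beta'\in\mathcal R_K$ have the same $p$, then

$$\mathrm{TV}(P^\Omega_\beta,P^\Omega_{\beta'})\le\frac Cn\Big(|\alpha-\alpha'|\sqrt S+|\gamma-\gamma'|\sqrt T+|\beta-\beta'|\sqrt q\Big).$$

In particular, the subgraph induced on $s$ given vertices is within $Cs^{3/2}/n$ of $G(s,p)$ in total variation.

*Proof.* The segment from $\beta$ to $\beta'$ lies in $\mathcal R_K$ and has constant $p$. Along it, the derivative of the probability of an observed event is at most $\sum_{e(F)\ge2}|c_F-c'_F|\,\|\ell_F\|_2$ in absolute value. Every such $F$ other than $\wedge$ and $\triangle$ has at least four vertices, so Theorem 1 gives the bound. For the last claim take $\beta'=(\frac12\log\frac p{1-p},0,\dots,0)$, enlarging $K$ if necessary. ∎

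### 4.2 Closed-Form Estimators and Their Efficiency

Let $\hat p$ be the observed edge density and $\hat\sigma^2=\hat p(1-\hat p)$. Form $\hat V_\wedge$ and $\hat V_\triangle$ by centering at $\hat p$ in place of $p$. Define

$$\hat\gamma=\frac{n\hat V_\triangle}{\hat\sigma^4T},\qquad\hat r(a)=\frac{n\hat V_\wedge(a)}{\hat\sigma^2S_a},\qquad\tilde\alpha=\frac{\hat r(0)}{1+\hat r(0)},\qquad\hat\alpha=\frac{\hat r(\tilde\alpha)}{1+\hat r(\tilde\alpha)}.$$

An estimator is set to zero if its formula is undefined.

**Theorem 3 (Efficiency).** Along any sequence of parameters in $\mathcal R_K$ and any sequence of designs,

$$\hat\alpha-\alpha=\ell_\alpha/\mathcal I_\alpha+o_P(\mathcal I_\alpha^{-1/2})\quad\text{if }S/n^2\to\infty,$$

$$\hat\gamma-\gamma=\ell_\gamma/\mathcal I_\gamma+o_P(\mathcal I_\gamma^{-1/2})\quad\text{if }T/n^2\to\infty .$$

Also $\hat p-p=O_P(q^{-1/2})$.

The proof is in Appendix B.5. This is first-order efficiency in the sense of Rao [18]. The variance of each leading term is the Cramér–Rao bound for a learner who knows all the other coefficients. The estimators require no simulation, and they do not use the list of graphs $H_j$.

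### 4.3 When Is Consistent Estimation Possible?

Suppose $q\to\infty$. Call $p$ *visible*, call $\alpha$ visible if $S/n^2\to\infty$, and call $\gamma$ visible if $T/n^2\to\infty$. A function of $\beta$ is *estimable* if some estimator converges to it in probability under every regular $\beta$.

**Corollary 4.** Every continuous function of the visible coordinates is estimable. Every estimable function depends only on the visible coordinates.

*Proof.* The first claim follows from Theorem 3. For the second, let $\beta$ and $\beta'$ be regular with the same visible coordinates. Since $3T\le S$, there is a subsequence on which the ratios $S/n^2$ and $T/n^2$ that belong to invisible coordinates stay bounded. On this subsequence, Theorem 2 shows that sufficiently close points of the segment $[\beta,\beta']$ have total variation at most $1/2$. An estimable function takes the same value at two such points, so it is constant on the segment. ∎

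**Example 2.** In the model of Example 1, the whole parameter is estimable exactly when $T/n^2\to\infty$. Common designs give the following thresholds. The third row uses the typical values of $S$ and $T$.

| Observed pairs | $\alpha$ estimable | $\gamma$ estimable |
|---|---|---|
| All pairs among $s$ vertices | $s\gg n^{2/3}$ | $s\gg n^{2/3}$ |
| All pairs touching $s$ vertices | $s\to\infty$ | $s\gg n^{1/2}$ |
| Each pair with probability $r$ | $r\gg n^{-1/2}$ | $r\gg n^{-1/3}$ |
| All pairs across a bisection | yes | no |

## 5 Adaptive Designs

An adaptive design queries $q$ pairs in turn. Each choice may depend on the earlier answers and on independent randomness. Snowball sampling and link tracing are examples.

**Theorem 5.** Fix $\eta>0$, and let $\beta,\beta'\in\mathcal R_K$ have the same $p$. For every adaptive design with $q\le n^{3/2-\eta}$ queries, the two laws of the transcript are at total variation distance at most

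$$C\Big(|\alpha-\alpha'|\sqrt{q/n}+|\gamma-\gamma'|\,\frac{q^{3/4}}n\Big)+o(1).$$

The proof, in Appendix B.6, finds the conditional probability of the next answer to sufficient accuracy.

**Corollary 6 (Query complexity).** Suppose that the model includes $\wedge$ and $\triangle$. There is $\delta_0>0$ such that the following holds for large $n$ and $n^{-1/9}\le\delta\le\delta_0$. Estimating $\gamma$ within $\delta$ with probability $2/3$, uniformly over $\mathcal R_K$, takes $\Theta((n/\delta)^{4/3})$ queries. For $\alpha$ the number is $\Theta(n/\delta^2)$. Fixed designs attain both bounds.

*Proof.* For the lower bounds, compare $\beta=0$ with the parameter that has $p=1/2$, has $\gamma=3\delta$ (respectively $\alpha=3\delta$), and has all other $c_F$ equal to zero. By Appendix A it lies in $\mathcal R_K$ for small $\delta$. A successful estimator forces total variation at least $1/3$, and Theorem 5 gives the stated bounds.

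For the upper bounds, Theorem 3 and Chebyshev's inequality give $|\hat\gamma-\gamma|\le Cn/\sqrt T$ with probability at least $2/3$ once $T/n^2$ exceeds a constant. Otherwise a sequence of counterexamples would contradict that theorem. The same holds for $\hat\alpha$ and $S$. For $\gamma$, observe all pairs among $C'(n/\delta)^{2/3}$ vertices. For $\alpha$, observe all pairs touching $C'/\delta^2$ vertices. ∎

## 6 Related Works

**Sampled networks.** Shalizi and Rinaldo [21] characterize projective exponential families. Handcock and Gile [11] develop likelihood inference for fixed and adaptive designs. Schweinberger et al. [20] argue that such inference does not need projectivity, and they review consistency results for models with additional structure.

**Dense ERGMs.** Ding and Fang [8] identify two-stars and triangles as the second-order terms of an ERGM, and suggest that higher terms cannot be detected. Fang et al. [9] compute the means and variances of these counts in the full graph, with a proof for two-stars and a sketch for triangles. Further fluctuation results appear in [13, 15]. These works, like [3, 16], concern statistics of the whole network.

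**Stein features.** Conditionally centered statistics were used for single-sample estimation by Chatterjee [5], and for approximating ERGMs by Reinert and Ross [19]. The description of information as a projection of the score onto Stein features is used in [14].

**Signed subgraph counts.** Signed triangles detect geometry in random graphs [4]. Brennan, Bresler and Huang [2] give detection criteria for partially observed Wishart matrices in terms of subgraph counts of the observation pattern. Corollary 4 has a similar form for a different model.

## 7 Conclusion and Discussion

Failure of projectivity does not prevent learning a dense ERGM from a vanishing fraction of the network. The information in a design is governed by its two-stars and triangles, and simple statistics attain it. Our results assume that $n$ is known. They do not cover sparse models, parameters at a phase transition, or phases with a nonconstant limiting graphon.

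## References

[1] S. Bhamidi, G. Bresler, A. Sly. Mixing time of exponential random graphs. *Ann. Appl. Probab.*, 2011.

[2] M. Brennan, G. Bresler, B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. Preprint, 2021.

[3] G. Bresler, D. Nagaraj. Optimal single sample tests for structured versus unstructured network data. *COLT*, 2018.

[4] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Struct. Algorithms*, 2016.

[5] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.

[6] S. Chatterjee, P. Diaconis. Estimating and understanding exponential random graph models. *Ann. Statist.*, 2013.

[7] N. Cook, A. Dembo. Large deviations of subgraph counts for sparse Erdős–Rényi graphs. *Adv. Math.*, 2020.

[8] W.-Y. Ding, X. Fang. Second-order approximation of exponential random graph models. arXiv:2401.01467.

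[9] X. Fang, S.-H. Liu, Z. Su, X. Wang. Conditional central limit theorems for exponential random graphs. arXiv:2506.15159.

[10] O. Frank, D. Strauss. Markov graphs. *J. Amer. Statist. Assoc.*, 1986.

[11] M. Handcock, K. Gile. Modeling social networks from sampled data. *Ann. Appl. Stat.*, 2010.

[12] S. Janson, K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. *Probab. Theory Related Fields*, 1991.

[13] H.-L. Liu, S.-H. Liu, D. Lu. Fluctuations of subgraph counts in exponential random graphs. arXiv:2610.28078.

[14] S. Liu, T. Kanamori, W. Jitkrittum, Y. Chen. Fisher efficient inference of intractable models. *NeurIPS*, 2019.

[15] J.-S. Miao, Y.-K. Zhao. Quantitative non-Gaussian and Gaussian approximation for exponential random graphs in the single-phase critical regime. arXiv:2611.05318.

[16] S. Mukherjee, Y. Xu. Statistics of the two star ERGM. *Bernoulli*, 2023.

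[17] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[18] C. R. Rao. Asymptotic efficiency and limiting information. *Fourth Berkeley Symposium*, 1961.

[19] G. Reinert, N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Ann. Appl. Probab.*, 2019.

[20] M. Schweinberger, P. Krivitsky, C. Butts, J. Stewart. Exponential-family models of random graphs: inference in finite, super and infinite population scenarios. *Statist. Sci.*, 2020.

[21] C. Shalizi, A. Rinaldo. Consistency under sampling of exponential random graph models. *Ann. Statist.*, 2013.

---

# Supplementary

## A Examples of Regular Parameters

**Weak interactions.** The equation for $p$ has a solution by continuity. If $e(F)\ge2$ and $|U|\le1$, then $|t(F,U)|\le\iint U^2$. Since $D_p(a)\ge2(a-p)^2$, condition (1) holds for any given $\lambda$ once $\beta_2,\dots,\beta_k$ are small enough.

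**Nonnegative interactions.** Let $\beta_2,\dots,\beta_k\ge0$ and

$$L(a)=2\sum_j\beta_ja^{e(H_j)}-a\log a-(1-a)\log(1-a).$$

Suppose that $L$ has a unique maximizer $p$ and that $L''(p)<0$. The equation $L'(p)=0$ is the first condition of Assumption 1. For constants $a$,

$$2\Phi(a-p)-D_p(a)=L(a)-L(p)\le-c(a-p)^2\le-c'D_p(a),$$

which gives (1) for constant $W$. As in [6], Hölder's inequality $t(H_j,W)\le\iint W^{e(H_j)}$, with equality for $j=1$, extends it to all $W$.

For fixed $\beta_2,\dots,\beta_k$, only countably many $\beta_1$ are excluded. Two maximizers give a kink of the convex function $\beta_1\mapsto\max L$. Also, $L''$ does not depend on $\beta_1$ and has finitely many zeros, each of which is stationary for one value of $\beta_1$.

## B Proofs

Constants may depend on the $H_j$, on $K$, and on the fixed graphs and exponents in a statement. We take $n$ large. On $\mathcal R_K$, the numbers $p$ and $\pi_e$ are bounded away from 0 and 1. We write $P_p$ and $\mathbb E_p$ for $G(n,p)$, and put $\varepsilon=2q/N\ge n^{-2}$ and $g_u=g_u(\alpha)$.

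From now on graphs may have isolated vertices. For a deterministic weight $\omega$ on injections $\phi:V(G)\to[n]$, define

$$t(G;\omega)=\operatorname{avg}_\phi\ \omega(\phi)\prod_{e\in G}y_{\phi(e)},\qquad\|\omega\|^2=\operatorname{avg}\omega^2,\qquad\bar\omega=\operatorname{avg}\omega .$$

Put $t(G)=t(G;1)$ and $m(G)=\mathbb E\,t(G)$. By exchangeability, $m(G)$ is the expected product over any one copy of $G$. A weight extends to a larger vertex set by ignoring the new vertices, and this preserves its norm.

Let $v^\circ(G)$ be the number of non-isolated vertices, and let $\operatorname{odd}(G)$ be the number of components of odd size. Define

$$\kappa(G)=\sum_{\text{components }B}\lfloor|B|/2\rfloor=\tfrac12\big(|V(G)|-\operatorname{odd}(G)\big).$$

Adding vertices or edges does not decrease $\kappa$, and $v^\circ(G)\ge4$ implies $\kappa(G)\ge2$.

### B.1 A Crude Bound for Large Graphs

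Let $c_\parallel$ be the coefficient of two disjoint edges, and put $\alpha_0=4\sigma^2(c_\wedge+c_\parallel)$. Let $\psi(a)=\sum_{r\ge2}c_{K_{1,r}}a^r$.

**Lemma 1.** We have $\alpha\le1/\lambda$, $\alpha_0\le1/\lambda$, and $\lambda\psi(a)\le D_p(p+a)$ for $a\in[-p,1-p]$.

*Proof.* In (1), take $W-p=b(f(x)+f(x'))$, where $f=\pm1$ has mean zero, and let $b\to0$. The terms of order $b^2$ give the first bound. Taking $W-p=b$ gives the second.

For the third, let $W-p$ equal $a$ when at least one coordinate lies in $[0,b]$, and zero otherwise. Then $\Phi(W-p)=b\psi(a)+O(b^2)$, because only in a star does one vertex cover all edges. The right side of (1) is $2bD_p(p+a)+O(b^2)$. ∎

**Lemma 2.** For every $s$ there is $v_s$ such that $\|t(G)\|_2\le Cn^{-s}$ whenever $v^\circ(G)\ge v_s$.

*Proof. Step 1: the operator norm.* We use a spectral covering, as in [7]. Consider the box of symmetric arrays with zero diagonal and entries in $[-p,1-p]$. Telescoping over the edges of each $F$ gives

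$$|\Phi(A)-\Phi(A')|\le C(\|A-A'\|_{\rm op}+1)/n .$$

Every $A$ in the box has Frobenius norm at most $n$. It is therefore within $n^{2/3}$ in operator norm of its truncation to rank $\lceil n^{2/3}\rceil$. By rounding eigenvalues and eigenvectors, we cover the box with $\exp(Cn^{5/3}\log n)$ compact convex subsets of operator diameter $O(n^{2/3})$. On each of them $N\Phi$ varies by $O(n^{5/3})$.

For such a set $B$, Chernoff's bound for convex sets gives

$$P_p(y\in B)\le\exp\Big\{-\min_{A\in B}\sum_eD_p(p+A_e)\Big\}.$$

Applying (1) to a step function gives $\lambda N\Phi(A)\le\sum_eD_p(p+A_e)+Cn$. Hence $\mathbb E_pe^{\lambda N\Phi}\le e^{Cn^{1.7}}$. Jensen's inequality gives $\mathbb E_pe^{N\Phi}\ge1$. By Hölder's inequality, every event $\mathcal E$ satisfies

$$P_\beta(\mathcal E)\le e^{Cn^{1.7}}P_p(\mathcal E)^{1-1/\lambda}.$$

Hoeffding's inequality and a net of the sphere give $P_p(\|y\|_{\rm op}>n^{0.9})\le e^{-cn^{1.8}}$. The same bound, with a smaller $c$, therefore holds under $P_\beta$.

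*Step 2: one row.* Fix $u$ and condition on the pairs that avoid $u$. Assume that their array has operator norm at most $n^{0.9}$. Relative to the product law, row $u$ has density proportional to $e^J$, where

$$J=(n-1)\sum_{e(F)\ge2}c_F\sum_{i\in V(F)}\operatorname{avg}_{\phi(i)=u}\prod_{e\in F}y_{\phi(e)} .$$

If an edge of $F$ avoids $i$, summing first over its two endpoints gives a bilinear form in the conditioned array. That average is then $O(n^{-0.1})$. Otherwise $F$ is a star centered at $i$. Thus $J=(n-1)\psi(a)+O(n^{0.9})$, where $a$ is the mean of row $u$ of $y$.

Each of the $n$ values of $a$ has product probability at most $e^{-(n-1)D_p(p+a)}$. Lemma 1 gives $\mathbb E_pe^{\lambda J}\le e^{Cn^{0.9}}$, and $\mathbb E_pJ=0$. As in Step 1, an event for the row has conditional probability at most $e^{Cn^{0.9}}P_p(\mathcal E)^{1-1/\lambda}$.

*Step 3: moments.* Delete the isolated vertices of $G$. By exchangeability, $m(G)$ is the expectation of the average in which each vertex of $G$ ranges over its own block of $\lfloor n/|V(G)|\rfloor$ vertices, the blocks being disjoint.

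Suppose $G$ has an induced matching with $\nu$ edges. After fixing the other vertices, the average factors into $\nu$ bilinear forms. Step 1 gives $|m(G)|\le Cn^{-\nu/10}$.

Suppose $G$ has a vertex of degree $\Delta$, and fix its image $u$. The average is a homogeneous multilinear polynomial $Q$ of degree $\Delta$ in row $u$. Its $L^2$ norm under the product law is $O(n^{-\Delta/2})$. The hypercontractive tail bound [17, Theorem 10.24] states that $P_p(|Q|>r\|Q\|_2)\le\exp(-cr^{2/\Delta})$ for $r\ge C$. Take $r^{2/\Delta}=n^{0.95}$. Step 2 then gives $|m(G)|\le Cn^{-\Delta/40}$.

If the maximum degree is $\Delta$, greedy selection gives $\nu\ge v^\circ(G)/(4\Delta^2)$. So $|m(G)|\le Cn^{-2s}$ once $v^\circ(G)$ is large enough.

Finally, expand $\mathbb E\,t(G)^2$ over two placements of $G$. They share at least $2s$ vertices with probability $O(n^{-2s})$. In the remaining case, reduce repeated edges by

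$$y_e^2=\sigma^2+(1-2p)y_e.\tag{3}$$

Every resulting graph has at least $v^\circ(G)-2s$ non-isolated vertices, so the bound on $m$ applies. ∎

### B.2 Expanding a Stein Feature

For an edge $e$ of $F$, define

$$\mathcal A(F,e;\omega)=\operatorname{avg}_\phi\ \omega(\phi)\,(x_{\phi(e)}-\pi_{\phi(e)})\prod_{f\in F-e}y_{\phi(f)} .$$

This is a combination of hidden features if $\omega$ vanishes whenever $\phi(e)\in\Omega$.

**Lemma 3.** For every $F$, $e$ and $s$ there is an expansion

$$\mathcal A(F,e;\omega)=t(F;\omega)-\sum_ib_i\,t(G_i;\omega)+r,\qquad\|r\|_2\le C\|\omega\|n^{-s}.$$

The list of graphs $G_i$ is finite and independent of $n$, and $V(G_i)\supseteq V(F)$. The coefficients $b_i=O(n^{-j_i})$, with integers $j_i\ge0$, do not depend on $\omega$. Moreover:

(a) $j_i+\kappa(G_i)\ge\kappa(F)$.

(b) If $j_i=0$, then either $v^\circ(G_i)>v^\circ(F)$, or $G_i$ is isomorphic to $F$ up to isolated vertices. The coefficients of the latter terms sum to $0$, $\alpha$ or $\alpha_0$.

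(c) Label the two-star so that its edges are $uv$ and $uw$. With averages over distinct vertices,

$$\mathcal A(\wedge,uv;\omega)=t(\wedge;\omega)-\alpha\operatorname{avg}_{u,v,w,w'}\omega(u,v,w)\,y_{uw'}y_{uw}-\frac{\alpha\sigma^2\bar\omega}n+R,\tag{4}$$

$$\mathcal A(\triangle,uv;\omega)=t(\triangle;\omega)-\frac{\gamma\sigma^4\bar\omega}n+R.\tag{5}$$

In each case $R$ consists of terms $O(n^{-j})\,t(G;\omega)$ with $j+\kappa(G)\ge2$, and a remainder of $L^2$ norm $O(\|\omega\|n^{-3})$.

*Proof.* Let $h_{uv}=\partial_{uv}(N\Phi)$, so that $\operatorname{logit}\pi_{uv}=\operatorname{logit}p+h_{uv}$. Exactly,

$$h_{uv}=\sum_{e(F')\ge2}c_{F'}\sum_{(i,i'):\,ii'\in F'}\operatorname{avg}_{\phi(i)=u,\,\phi(i')=v}\prod_{f\in F'-ii'}y_{\phi(f)} .\tag{6}$$

Call the rooted graph $F'-ii'$ an *attachment*, and call its non-root vertices *new*. An attachment has at least one new vertex, no new vertex is isolated, and its roots are not adjacent. In $\sigma^2h_{uv}$, the smallest attachments have these coefficients:

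- a pendant edge at $u$, or at $v$: $\alpha$ each;
- a two-edge path from $u$ to $v$: $\gamma$;
- an edge disjoint from the roots: $\alpha_0-2\alpha$.

All other attachments have at least two edges and at least two new vertices.

Taylor's theorem gives

$$\pi_e-p=\sigma^2h_e+\sum_{2\le l<L}a_lh_e^l+O(|h_e|^L)$$

with bounded coefficients. To expand $h_e^l$ times the product over $F-e$, place $l$ attachments independently and group the placements by which vertices coincide. Say that a pattern has $j$ *collisions* if it uses $j$ fewer vertices than the maximum. Its probability is $O(n^{-j})$ and does not depend on the placement $\phi$ of $F$. Given the pattern, the placement is a uniform injective extension of $\phi$. Reducing repeated edges by (3) gives terms of the stated form. The pattern with $j=0$ has probability $1+O(1/n)$, and we list its $O(1/n)$ part separately with $j_i=1$.

For the remainder, expand $\mathbb Eh_e^{2L}$ in the same way. Either $j\ge2s$, or at least $2L-4s$ attachments meet no collision and each leaves a non-isolated vertex. Lemma 2 gives $\|h_e^L\|_2\le Cn^{-s}$ for large $L$. Minkowski's inequality then bounds $r$.

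(a) Suppose there is no collision. Deleting $e=uv$ lowers $\kappa$ by at most one, and only if $u$ and $v$ end up in different odd components. Every attachment contains an edge that is pendant at a root or disjoint from $F$. Adding this edge restores the loss.

Suppose there are $j\ge1$ collisions. The edges of $F$ missing from $G_i$ lie among $u$, $v$ and at most $j$ other vertices. Deleting them increases $\operatorname{odd}(F)$ by at most $j+2$. So $\kappa$ falls by at most $1+\lfloor j/2\rfloor\le j$.

(b) If neither endpoint of $e$ is a leaf, every term without collisions gains a non-isolated vertex. If only $v$ is a leaf, the sole exception is a single pendant edge at $u$, which reproduces $F$ with coefficient $\alpha$. If both endpoints are leaves, the exceptions are the three single-edge attachments, with total coefficient $\alpha_0$.

(c) We list the terms with $j+\kappa(G)=1$. For $j=0$ we need $v^\circ(G)\le3$. For the two-star this allows only a single pendant edge at $u$, and for the triangle it allows nothing.

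For $j=1$ the graph must have no edges. Hence there is exactly one new vertex, it lands on $w$, and it doubles every edge of $F-e$. The resulting constants are $\alpha\sigma^2/(n-2)$ and $\gamma\sigma^4/(n-2)$. Replacing $n-2$ by $n$ adds a term with $j=2$. ∎

### B.3 Sharp Moment Bounds

**Lemma 4.** Let $\|f\|_2\le1$ and $b\ge1/n$. Suppose that $|\mathbb Ef|\le b$ and that $|\mathbb E[f\,\mathcal A(F,e;1)]|\le C_F\,b\,n^{-\kappa(F)}$ for all $F$ and $e$. Then $|\mathbb E[f\,t(F)]|\le C'_F\,b\,n^{-\kappa(F)}$ for all $F$.

*Proof.* We show by induction on $s$ that, for every $F$,

$$|\mathbb E[f\,t(F)]|\le C_{F,s}\big(b\,n^{-\kappa(F)}+n^{-s}\big).$$

This is clear for $s=0$ and for graphs without edges. Assume it for $s-1$. Lemma 2 proves it for $s$ when $v^\circ(F)\ge v_s$. For the other graphs we use downward induction on $v^\circ(F)$.

Multiply the expansion in Lemma 3 by $f$ and take expectations. The terms isomorphic to $F$ with $j_i=0$ combine with $t(F)$. By Lemma 1, the resulting coefficient is at least $1-1/\lambda$. The other terms with $j_i=0$ are covered by the downward induction, and those with $j_i\ge1$ by the hypothesis for $s-1$. By Lemma 3(a), all of them have the required size. Finally take $s=\kappa(F)+1$. ∎

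**Lemma 5.** For every graph $G$ and weight $\omega$:

(a) $|m(G)|\le Cn^{-\kappa(G)}$ and $\|t(G;\omega)\|_2\le C\|\omega\|n^{-\kappa(G)}$.

(b) If $\|\omega-\omega_0\|=O(\sqrt\varepsilon)$ for a bounded constant $\omega_0$, then $\|t(G;\omega)\|_\Omega\le C\sqrt\varepsilon\,n^{-\kappa(G)}$.

*Proof.* (a) Stein features have mean zero. So Lemma 4 with $f=1$ and $b=1$ bounds $m(G)$.

Two placements of $G$ share $j$ vertices with probability $O(n^{-j})$. By (3), their product is a bounded combination of graphs $G'$ on $2|V(G)|-j$ vertices. A component of $G'$ without a shared vertex is a component of one of the two copies. Hence $\operatorname{odd}(G')\le2\operatorname{odd}(G)+j$, and so $\kappa(G')\ge2\kappa(G)-j$. Use $2|\omega(\phi)\omega(\phi')|\le\omega(\phi)^2+\omega(\phi')^2$ and sum over $j$.

(b) Let $f$ be a function of $X_\Omega$ with mean zero and variance one. Hidden features are orthogonal to $f$, so

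$$\mathbb E[f\,\mathcal A(F,e;1)]=\mathbb E[f\,\mathcal A(F,e;o_{\phi(e)})].$$

The last weight has norm $\sqrt\varepsilon$. By Lemma 3(a) and part (a), the right side is $O(\sqrt\varepsilon\,n^{-\kappa(F)})$. Lemma 4 with $b=\sqrt\varepsilon$ now proves (b) for constant weights. Part (a) handles $\omega-\omega_0$. ∎

Put $r_0=\alpha/(1-\alpha)$. Taking expectations in (4) and (5) with $\omega=1$ gives

$$m(\wedge)=r_0\sigma^2/n+O(n^{-2}),\qquad m(\triangle)=\gamma\sigma^4/n+O(n^{-2}).\tag{7}$$

Write $A\prec B$, or $A=O_\prec(B)$, if $P(|A|>n^aB)\le C_{a,s}n^{-s}$ for all $a,s>0$. This relation survives union bounds over polynomially many indices. Put $\bar y_u=n^{-1}\sum_wy_{uw}$ and $\bar y_{uv}=n^{-1}\sum_wy_{uw}y_{vw}$ for $u\ne v$.

**Lemma 6.** We have $\bar y_u,\bar y_{uv}\prec n^{-1/2}$, $\ \sum_v\bar y_v\prec1$, $\ \sum_{v\ne u}\bar y_{uv}\prec1$, and

$$\pi_{uv}-p=\alpha(\bar y_u+\bar y_v)+\gamma\bar y_{uv}+O_\prec(1/n).$$

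*Proof.* Let $A$ be the average over placements of a graph with at most two fixed, nonadjacent roots and $r\ge1$ other vertices, none of which is isolated. Put $r'=\min(r,2)$, and expand $\mathbb EA^{2L}$.

The union $G_0$ of $2L$ copies without collisions has $\kappa(G_0)\ge Lr'$. Indeed, either each copy has a component without a root, or every vertex lies in a component with a root. With $j$ collisions, the number of vertices falls by $j$ and the number of odd components rises by at most $j+2$. So $\kappa$ falls by at most $j+1$.

Lemma 5 gives $\mathbb EA^{2L}\le Cn^{1-Lr'}$, and hence $A\prec n^{-r'/2}$. This proves the first three claims. The last follows from (6) and Taylor's theorem. ∎

### B.4 Proof of Theorem 1

We use the identity

$$\operatorname{avg}_{v\notin\{u,w,w'\}}o_{uv}=\theta_u-\frac{o_{uw}+o_{uw'}-2\theta_u}{n-3}.\tag{8}$$

As a weight, the fraction has norm $O(\sqrt\varepsilon/n)$. By Lemma 5(a), dropping it from a two-star average with bounded weights costs $O(\sqrt\varepsilon\,n^{-2})$ in $L^2$.

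**Lemma 7.** We have $\operatorname{Var}V_\triangle=(1+o(1))\sigma^6T$. For bounded deterministic $k_u$, the statistic $V=\sum_uk_u\sum_{v<w}z_{uv}z_{uw}$ satisfies $\operatorname{Var}V\le C(S+q)$. If $S/q\to\infty$, then

$$\operatorname{Var}V=\sigma^4\sum_uk_u^2(1+r_0\theta_u)^2\binom{d_u}2+o(S).$$

*Proof. Triangles.* Apply (5) with $\omega=o_{uv}o_{uw}o_{vw}$. Then $V_\triangle$ equals $\frac13\sum_e(x_e-\pi_e)\partial_eV_\triangle$, plus a constant, plus an error of $L^2$ norm $O(\sqrt{T/n})$. By (2),

$$\operatorname{Var}V_\triangle=\tfrac13\sum_{e\in\Omega}\mathbb E[\pi_e(1-\pi_e)(\partial_eV_\triangle)^2]+O(\sqrt{T/n})\,(\operatorname{Var}V_\triangle)^{1/2}.$$

Lemma 5(a) gives $\mathbb E(\partial_eV_\triangle)^2=\tau_e(\sigma^4+O(1/n))+O(\tau_e^2/n^2)$. By Lemma 6, $\pi_e(1-\pi_e)=\sigma^2+O(n^{-1/3})$ outside an event of probability $O(n^{-10})$. Since $\sum_{e\in\Omega}\tau_e=3T$, the claim follows.

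*Two-stars.* Apply (4) with $\omega=(o_{uv}+r_0\theta_u)k_uo_{uw}$, for which $\|\omega\|^2\le C(S+q)/n^3$. Use (8) and the identity $\alpha(1+r_0)=r_0$. With $Z_u^v=\sum_{w\ne v}z_{uw}$, we obtain

$$V=\tfrac12\sum_{u\ne v}(o_{uv}+r_0\theta_u)k_u(x_{uv}-\pi_{uv})Z_u^v+\text{const}+R',\qquad\|R'\|_2\le C\big(\sqrt{S/n}+\sqrt q\big).$$

Here $\partial_{uv}V=o_{uv}(k_uZ_u^v+k_vZ_v^u)$. For $uv\in\Omega$, (7) and Lemma 5(a) give

$$\mathbb E(Z_u^v)^2=(d_u-1)\big[\sigma^2(1+r_0\theta_u)+O(1/n)\big],\qquad\mathbb E\,Z_u^vZ_v^u=O(1).$$

Taking the covariance with $V$ and using (2),

$$\operatorname{Var}V=\sigma^4\sum_uk_u^2(1+r_0\theta_u)^2\binom{d_u}2+O(n^{-1/3}S+q)+O(\|R'\|_2)(\operatorname{Var}V)^{1/2}.$$

Both claims follow. ∎

*Proof of Theorem 1.* If $F$ has at least four non-isolated vertices, then $\kappa(F)\ge2$. Lemma 5(b) gives $\|\ell_F\|_2\le C\sqrt\varepsilon\le C'\sqrt q/n$.

*The triangle score.* Let $\omega(u,v,w)$ be $3(1-o_{uv})$ divided by the number of hidden pairs in $\{u,v,w\}$, and zero if there are none. Then $\mathcal A(\triangle,uv;\omega)$ is a combination of hidden features, and $\|\omega-1\|=O(\sqrt\varepsilon)$. The symmetrization of $\omega$ is $1-o_{uv}o_{uw}o_{vw}$. Proposition 1, (5) and Lemma 5(b) give

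$$\|t(\triangle)-t(\triangle;o_{uv}o_{uw}o_{vw})\|_\Omega\le C\sqrt\varepsilon\,n^{-2}.\tag{9}$$

*The two-star score.* Take

$$\omega(u,v,w)=(1-o_{uv})\,g_u\,(1+g_uo_{uw}).$$

The features are again hidden, and $\|\omega-(1-\alpha)^{-1}\|=O(\sqrt\varepsilon)$. Up to the error described after (8), the first two terms of (4) combine into a two-star average with weight

$$\big[1-o_{uv}-\alpha(1-\theta_u)\big]g_u(1+g_uo_{uw})=(1-g_uo_{uv})(1+g_uo_{uw}).$$

Its symmetrization in $v$ and $w$ is $1-g_u^2o_{uv}o_{uw}$. Therefore

$$\|t(\wedge)-t(\wedge;g_u^2o_{uv}o_{uw})\|_\Omega\le C\sqrt\varepsilon\,n^{-2}.\tag{10}$$

Multiply (9) and (10) by $N$. The subtracted terms become $6V_\triangle/(n-2)$ and $2V_\wedge(\alpha)/(n-2)$, which are functions of $X_\Omega$. By Lemma 7, replacing $n-2$ by $n$ costs $O(\sqrt q/n)$. This proves (a).

Part (b) follows from (a) and Lemma 7, because $1+r_0\theta_u=1/((1-\alpha)g_u)$. ∎

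### B.5 Proof of Theorem 3

By Lemma 5(a), a linear form in $y$ has $L^2$ norm at most $C$ times the Euclidean norm of its coefficients. For a sum over two-stars, the factor is $C\sqrt n$. In particular, $b=\hat p-p=O_P(q^{-1/2})$. Each hypothesis of the theorem implies $q/n\to\infty$.

*The triangle estimator.* Expanding in powers of $b$, and using $\sum_{e\in\Omega}\tau_e^2\le3nT$,

$$|\hat V_\triangle-V_\triangle|=O_P\big(|b|\sqrt{nT}+b^2\sqrt{nT}+|b|^3T\big)=o_P(\sqrt T).$$

The bias from (7) is $O(1/n)$, and replacing $\sigma$ by $\hat\sigma$ costs $O_P(q^{-1/2})$. Both are $o_P(n/\sqrt T)$. Hence

$$\hat\gamma-\gamma=\frac{n(V_\triangle-\mathbb EV_\triangle)}{\sigma^4T}+o_P(n/\sqrt T),$$

and Theorem 1 gives the claim.

*The two-star estimator.* Fix a compact interval $J\subset(-\infty,1)$ that contains a fixed neighborhood of 0 and of all values of $\alpha$ on $\mathcal R_K$. Put

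$$U(a)=\sqrt S\,\big(V_\wedge(a)-\mathbb EV_\wedge(a)\big)/S_a .$$

Lemma 7 bounds $\mathbb EU(a)^2$ and $\mathbb EU'(a)^2$ uniformly on $J$. Integration over $J$ and Cauchy–Schwarz give

$$\sup_J|U|=O_P(1),\qquad\sup_{a\ne a'}\frac{|U(a)-U(a')|}{|a-a'|^{1/2}}=O_P(1).$$

Next,

$$\hat V_\wedge(a)-V_\wedge(a)=-b\sum_ug_u(a)^2(d_u-1)\sum_vz_{uv}+b^2S_a .$$

The linear form here, and its derivative in $a$, have second moments $O(nS)$. By the same integration, the difference is $O_P(|b|\sqrt{nS}+b^2S)=o_P(\sqrt S)$ uniformly on $J$. With (7), this gives

$$\hat r(a)=r_0+\frac n{\sigma^2\sqrt S}\big(U(a)+o_P(1)\big)\quad\text{uniformly on }J.$$

Thus $\tilde\alpha-\alpha\to0$ in probability, and $U(\tilde\alpha)=U(\alpha)+o_P(1)$. The derivative of $r/(1+r)$ at $r_0$ is $(1-\alpha)^2$. Therefore

$$\hat\alpha-\alpha=\frac{(1-\alpha)^2n\,\big(V_\wedge(\alpha)-\mathbb EV_\wedge(\alpha)\big)}{\sigma^2S_\alpha}+o_P(n/\sqrt S),$$

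and Theorem 1 finishes the proof. ∎

### B.6 Proof of Theorem 5

We may fix the randomness of the design and assume that it makes exactly $q$ distinct queries. The symbols $o$, $d$, $\tau$, $z$ and $g$ now refer to the pairs queried so far. Put

$$Z_u=\sum_vz_{uv},\qquad Z_{uv}=\sum_wz_{uw}z_{vw},\qquad\rho=1+\sqrt{q/n}.$$

Let $\langle\cdot\rangle$ denote expectation given the current transcript. Each transcript is a cylinder event, so Stein features at unqueried pairs have conditional mean zero. By conditional Jensen's inequality for high moments, the bounds of Lemma 6 also hold inside $\langle|\cdot|\rangle$.

*Step 1: the next answer.* Put $\mu_e=(1-o_e)\langle y_e\rangle$, $\xi_u=\langle\bar y_u\rangle$ and $\zeta_{uv}=\langle\bar y_{uv}\rangle$. All three are $O_\prec(n^{-1/2})$, and Lemma 6 gives

$$\mu_{uv}=(1-o_{uv})\big[\alpha(\xi_u+\xi_v)+\gamma\zeta_{uv}\big]+O_\prec(1/n).\tag{11}$$

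Substitute (11) into $n\xi_u=Z_u+\sum_v\mu_{uv}$. Since $\sum_v\xi_v$ and $\sum_{v\ne u}\zeta_{uv}$ are $O_\prec(1)$,

$$n\xi_u/g_u=Z_u-\sum_vo_{uv}(\alpha\xi_v+\gamma\zeta_{uv})+O_\prec(1).\tag{12}$$

By (6), switching $x_{vw}$ changes $\pi_{uw}$ by $O(1/n)$. So if $uw$ and $vw$ are both hidden,

$$\langle y_{uw}y_{vw}\rangle=\langle(\pi_{uw}-p)(\pi_{vw}-p)\rangle+O(1/n)\prec1/n .$$

Consequently

$$n\zeta_{uv}=Z_{uv}+\sum_{w\ne u,v}(z_{uw}\mu_{vw}+\mu_{uw}z_{vw})+O_\prec(1).\tag{13}$$

Let $M_u$ and $M_{uv}$ be the martingale parts of $Z_u$ and $Z_{uv}$. They have made $d_u$ and $\tau_{uv}$ steps, at predictable times, each of size at most one. The drift per step is $O_\prec(n^{-1/2})$. Azuma's inequality gives

$$Z_u\prec\sqrt{d_u},\qquad Z_{uv}=M_{uv}+O_\prec(\tau_{uv}/\sqrt n)\prec\sqrt{\tau_{uv}}.\tag{14}$$

Insert the bound $O_\prec(n^{-1/2})$ into the sums in (12) and (13). With (11), this gives

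$$n\xi_u\prec1+\sqrt{d_u},\qquad n\zeta_{uv},\ n\mu_{uv}\prec1+\sqrt{d_u}+\sqrt{d_v}.$$

Since $\sum_u\sqrt{d_u}\le\sqrt{2qn}$, we get $\sum_v|\xi_v|\prec\rho$ and $\sum_{v,w}|\mu_{vw}|\prec n\rho$. Now sum the absolute value of (13) over $v$, using $\sum_v\tau_{uv}\le2q$:

$$\sum_{v\ne u}|\zeta_{uv}|\prec\frac1n\big(\sqrt{qn}+n\rho+q/\sqrt n+n\big)\prec\rho .$$

Equation (12) now gives $n\xi_u=g_uZ_u+O_\prec(\rho)$. Equation (11) gives

$$\sum_{w\ne u,v}z_{uw}\mu_{vw}=\alpha\xi_v\sum_{w\ne u,v}z_{uw}(1-o_{vw})+O_\prec(\rho)\prec\rho+\tau_{uv}/\sqrt n,$$

because the last sum is at most $|Z_u|+1+\tau_{uv}$ in absolute value. Substituting into (13) and (11), every unqueried pair satisfies

$$\mu_{uv}=\nu_{uv}(\alpha,\gamma)+O_\prec\Big(\frac{\rho+\tau_{uv}/\sqrt n}n\Big),\tag{15}$$

where

$$\nu_{uv}(a,c)=\frac{a\,\big(g_u(a)Z_u+g_v(a)Z_v\big)+c\,Z_{uv}}n .$$

Let $\sum^*$ denote the sum over queried pairs $uv$, with each term evaluated just before its query. Since $\tau_{uv}^2\le d_ud_v$, we have $\sum^*\tau_{uv}^2\le4q^2$. All quantities are polynomially bounded, so for every $a>0$,

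$$\mathbb E\sum\nolimits^*\big(\mu_{uv}-\nu_{uv}(\alpha,\gamma)\big)^2\le Cn^a\big(q/n^2+q^2/n^3\big)+o(1).\tag{16}$$

For small $a$ this is $o(1)$.

*Step 2: signed degrees.* By (14) and (15), the drift of $Z_u$ when $uv$ is queried is at most

$$C|Z_u|/n+O_\prec\big((\sqrt{d_v}+\rho)/n\big)$$

in absolute value. There are fewer than $n$ such queries. The discrete Grönwall inequality gives $\max|Z_u|\le C\max|M_u|+O_\prec(\rho)$, with maxima over time. By Doob's inequality, $\sum_u\mathbb E\max M_u^2\le8q$. Since each degree is below $n$ and $\rho^2=O(\sqrt n)$,

$$\mathbb E\sum\nolimits^*(Z_u^2+Z_v^2)\le Cnq.\tag{17}$$

*Step 3: signed codegrees.* For $D=1,2,4,\dots$, let $M^D_{uv}$ collect the steps of $M_{uv}$ after which $\min(d_u,d_v)\in[D,2D)$. This selection is predictable. It includes fewer than $2D$ steps, because $\tau_{uv}\le\min(d_u,d_v)$. It is empty unless both final degrees are at least $D$, which holds for at most $(2q/D)^2$ pairs. The Burkholder–Davis–Gundy inequality gives, for $r\in\{2,8\}$,

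$$\sum_{u<v}\mathbb E\max|M^D_{uv}|^r\le CD^{r/2}(q/D)^2 .$$

For $D\ge\sqrt q$, the case $r=2$ gives $\mathbb E\sum^*(M^D_{uv})^2\le Cq^2/D$. For $D<\sqrt q$, the case $r=8$ and Hölder's inequality give

$$\mathbb E\sum\nolimits^*(M^D_{uv})^2\le q^{3/4}(Cq^2D^2)^{1/4}=C'q^{5/4}D^{1/2}.$$

In each range the square roots form a geometric series with sum $O(q^{3/4})$. Minkowski's inequality and (14) give

$$\mathbb E\sum\nolimits^*Z_{uv}^2\le Cq^{3/2}+o(n^2).\tag{18}$$

*Step 4: comparing the laws.* Let $Q$ be the transcript law in which a queried pair $uv$ is present with probability $p+\nu_{uv}(\alpha',\gamma')$. Clip this probability to a fixed compact subinterval of $(0,1)$ that contains every $\pi_e$ for parameters in $\mathcal R_K$.

On that interval, Bernoulli KL divergence is at most a constant times squared distance. The chain rule and (16)–(18), all under $P_\beta$, give for the transcript laws

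$$\mathrm{KL}(P_\beta\,\|\,Q)\le C\Big((\alpha-\alpha')^2\frac qn+(\gamma-\gamma')^2\frac{q^{3/2}}{n^2}\Big)+o(1).$$

Applying (16) under $P_{\beta'}$ gives $\mathrm{KL}(P_{\beta'}\,\|\,Q)=o(1)$. Pinsker's inequality and the triangle inequality complete the proof. ∎
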